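# The cost of m-saturation in regular vines with a given pattern of conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular vine accommodates an undirected graphical model if the independence copula is assigned only to nodes whose conditioning set separates the conditioned pair. The remaining nodes need not form an m-saturated vine (m-vine). We determine how much sparsity can be lost by requiring that they do. For chordal graphs nothing is lost: any such vine can be replaced by an m-vine that uses a subset of its pairs, each with a subset of its conditioning variables. For an arbitrary graph with $n$ vertices and $e$ edges, if some vine needs $N=e+f$ pair copulas, then some m-vine needs at most $\min\{e+2f^2,\ 7n\sqrt N\}$. The orders $f^2$ and $n\sqrt N$ are best possible, the latter throughout the range $4n\le N\le n^2$. For graphs of bounded degree only a constant factor is lost.

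**Keywords:** Conditional independence; Strongly chordal graph; Regular vine copula; Sparsity

## 1. Introduction

An undirected graphical model describes conditional independence by separation in a graph (Lauritzen, 1996). A regular vine builds an $n$-dimensional density from its margins and $\binom n2$ bivariate conditional copulas (Bedford and Cooke, 2002). The two models can be combined. Whenever the conditioning set of a node separates its conditioned pair in the graph, the node carries the independence copula and can be removed. The number of copulas left to estimate depends on the vine structure.

Hobæk Haff et al. (2016) and Kovács and Szántai (2017) related chordal graphs to truncated vines. Zhu and Kurowicka (2022) proved that the m-vines of Kurowicka and Cooke (2006), in which the descendants of every retained node are retained, correspond exactly to strongly chordal graphs. Tran and Tsujie (2023) and Tran et al. (2024) obtained this correspondence through edge labelings. To handle a general graph, Zhu and Kurowicka add edges until it is strongly chordal, and they point out that many edges may be needed. Müller and Czado (2019) instead use separation to remove nodes wherever they occur in the vine. To our knowledge, the best results attainable by these two strategies have not been compared.

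In this paper we ask whether the sparsest vine for a graphical model can be taken to be an m-vine. The answer is yes for chordal graphs, including those that are not strongly chordal. For general graphs the answer is no, and we find the order of the worst-case loss, both for the number of extra copulas and for their total number. In particular, some graphical models have a vine with $O(n)$ pair copulas, although every m-vine needs $\Omega(n^{3/2})$.

The results concern patterns of conditional independence. They apply to Gaussian vines and to non-simplified vines. We do not claim that a change of structure preserves the simplifying assumption for other distributions.

Section 2 collects the background. Section 3 shows how to turn an incomplete vine into an m-vine and bounds the cost of doing so. Section 4 gives the matching constructions, and Section 5 concludes.

## 2. Background

### 2.1. Graphs

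Graphs are finite and simple, with vertex set $\mathcal V$ of size $n$. We write $e(G)$ for the number of edges, $N_G(A)$ for the set of vertices outside $A$ with a neighbor in $A$, and $N_G[a]=N_G(a)\cup\{a\}$. A **completion** of $G$ is a supergraph on the same vertices.

A graph is **chordal** if it has no induced cycle of length at least four. Its maximal cliques can then be arranged in a **clique tree**, in which the cliques containing any given vertex form a subtree.

A **special cycle** in a family of sets consists of distinct elements $g_1,\dots,g_k$, $k\ge3$, and members $F_1,\dots,F_k$ such that
$$F_i\cap\{g_1,\dots,g_k\}=\{g_i,g_{i+1}\}\qquad(\text{indices modulo }k).$$
A family without special cycles is **totally balanced**. A **sun** consists of a clique $g_1,\dots,g_k$, $k\ge3$, and pairwise nonadjacent vertices $p_1,\dots,p_k$, where $p_i$ is adjacent exactly to $g_i$ and $g_{i+1}$.

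**Theorem 2.1** (Farber, 1983). *A graph is strongly chordal if and only if it is chordal and has no induced sun, and if and only if its closed neighborhoods form a totally balanced family. Intersection graphs of directed paths in a rooted forest, in particular interval graphs, are strongly chordal.*

The **treewidth** of a graph is the smallest clique number of a chordal completion, minus one. We use three standard facts (Robertson and Seymour, 1986; Diestel, 2017):

- Treewidth does not increase under taking minors.
- The $\ell\times\ell$ grid has treewidth $\ell$ for $\ell\ge2$.
- A graph on $k$ vertices with treewidth less than $\ell$ has a set of at most $\ell$ vertices whose deletion leaves components of size at most $k/2$.

### 2.2. Vines

A **regular vine** $V$ on $\mathcal V$ is a sequence of trees $T_1,\dots,T_n$. The nodes of $T_1$ are the elements of $\mathcal V$, and the nodes of $T_{i+1}$ are the edges of $T_i$. Two nodes may be adjacent in $T_{i+1}$ only if they share an endpoint as edges of $T_i$. The two endpoints of a node are its **children**, and the elements of $\mathcal V$ below it form its **constraint set**. Let $\mathcal U(V)$ be the family of constraint sets together with $\emptyset$.

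The following properties are standard (Bedford and Cooke, 2002; Cooke et al., 2015).

- **(V1)** The nodes above $T_1$ correspond one-to-one to the pairs $\{a,b\}\subseteq\mathcal V$. The node $ab|D_{ab}$ has constraint set $U_{ab}=D_{ab}\cup\{a,b\}$, where $a,b\notin D_{ab}$. Its children have constraint sets $U_{ab}\setminus\{a\}$ and $U_{ab}\setminus\{b\}$.
- **(V2)** A node and its descendants form a regular vine on its constraint set $U$, called a **subvine**. In particular, $a,b\in U$ implies $U_{ab}\subseteq U$.
- **(V3)** A **sampling order** is an order $a_1,\dots,a_n$ whose initial segments are all constraint sets. Every constraint set is an initial segment of some sampling order. Given a sampling order and a new element $p$, the nodes $pa_i|a_1\dots a_{i-1}$ extend $V$ to a regular vine on $\mathcal V\cup\{p\}$.

An **incomplete vine** is a regular vine with some nodes above $T_1$ removed. Its **graph** has an edge $ab$ for each retained node $ab|D_{ab}$. It is an **m-vine** if all descendants of retained nodes are retained.

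**Theorem 2.2** (Zhu and Kurowicka, 2022; see also Tran et al., 2024). *A graph is the graph of an m-vine if and only if it is strongly chordal. Its maximal cliques are then the constraint sets of the maximal retained nodes.*

The next lemma is known in other language. See Anstee (1983) and Lehel (1985) for totally balanced families, and Tran et al. (2026) for vines as lattices. We include a proof in the form that we need.

**Lemma 2.3.**

1. *The family $\mathcal U(V)$ is closed under intersection. Hence each $A\subseteq\mathcal V$ lies in a least member $\langle A\rangle$.*
2. *The family $\mathcal U(V)$ is totally balanced.*
3. *Every totally balanced family of subsets of $\mathcal V$ is contained in $\mathcal U(V')$ for some regular vine $V'$ on $\mathcal V$.*

**Proof.** (1) Sets with at most one element are members. Let $|A|\ge2$, and let $U_{ab}$ be a minimal member containing $A$. Then $a,b\in A$, since otherwise a child would contain $A$. By (V2), $U_{ab}$ lies in every member containing $A$. Thus least members exist, which implies closure under intersection.

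(2) Suppose that $g_1,\dots,g_k$ and $F_1,\dots,F_k$ form a special cycle, and put $U=\langle\{g_1,\dots,g_k\}\rangle$. By the proof of (1), we may assume that $g_1$ belongs to the conditioned pair of $U$. The subvine on $U$ has one more node in each tree than the subvine on $U\setminus\{g_1\}$. Every node above $T_1$ that contains $g_1$ has a child containing $g_1$. So the constraint sets in $U$ that contain $g_1$ form a chain. In particular, $U_{g_1g_2}\subseteq F_1$ and $U_{g_kg_1}\subseteq F_k$ are nested. This gives $g_2\in F_k$ or $g_k\in F_1$, a contradiction.

(3) Make $\mathcal V$ a clique. For each nonempty member $F$, add a vertex $p_F$ with neighborhood $F$. Add two more vertices with neighborhood $\mathcal V$. This graph is chordal. In an induced sun, each $g_i$ has two nonadjacent neighbors, so it lies in $\mathcal V$. Each $p_i$ is nonadjacent to some $g_j$, so it is an added vertex. A sun would therefore give a special cycle in the family.

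By Theorems 2.1 and 2.2, the maximal cliques of this graph are constraint sets of a regular vine. By (1), so are their intersections, which include $\mathcal V$ and every $F$. Take the subvine on $\mathcal V$. □

### 2.3. Vine distribution

The **graphical model** of $G$ consists of the positive continuous densities that satisfy the global Markov property for $G$. An incomplete vine **covers** $G$ if $X_a$ and $X_b$ are independent given $X_{D_{ab}}$, for every removed node and every distribution in this model. The vine decomposition of any such distribution then has independence copulas at all removed nodes.

**Definition 2.4** (Active graph). The node $ab|D_{ab}$ of a regular vine $V$ is **active** for $G$ if $G$ contains a path from $a$ to $b$ avoiding $D_{ab}$. The graph of active pairs is denoted by $G_V$.

Clearly $G\subseteq G_V$. The other edges of $G_V$ are called **extra**.

**Proposition 2.5.**

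1. *An incomplete vine obtained from $V$ covers $G$ if and only if it retains all active nodes.*
2. *For almost every Gaussian distribution in the model of $G$, and for every $V$, the nodes with nonzero partial correlation are exactly the active nodes.*
3. *An m-vine covers $G$ if and only if its graph contains $G$.*

**Proof.** Inactive nodes give conditional independence by the Markov property. If $ab|D_{ab}$ is active, take a shortest path from $a$ to $b$ avoiding $D_{ab}$. Let the variables on it form a Gaussian Markov chain with correlations $1/2$, and let the remaining variables be independent of the chain and of each other. This distribution is in the model, and the conditional covariance at the node is nonzero. This proves (1). The conditional covariance is a rational function of the free entries of the precision matrix, so it vanishes only on a null set. This proves (2).

Necessity in (3) follows from (1). Conversely, let the graph $H$ of the m-vine contain $G$, and suppose that a removed node $ab|D_{ab}$ is active. Take a shortest path $a=g_1,\dots,g_k=b$ in $H$ avoiding $D_{ab}$. It is induced and $k\ge3$. Each $U_{g_ig_{i+1}}$ is a clique of $H$ by m-saturation. These sets and $U_{ab}$ form a special cycle, contrary to Lemma 2.3. □

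We compare three quantities:

- $v(G)=\min_V e(G_V)$ is the least number of pair copulas in an incomplete vine covering $G$.
- $s(G)$ is the least number in an m-vine covering $G$. Equivalently, it is the least number of edges in a strongly chordal completion.
- $c(G)$ is the least number of edges in a chordal completion.

By definition, $v(G)\le s(G)$.

## 3. Relationship between incomplete vines and m-vines

### 3.1. Chordal graphs

We start with an example. Let $G$ be the sun with maximal cliques $\{1,2,3\}$, $\{3,4,5\}$, $\{1,5,6\}$ and $\{1,3,5\}$. Let $V$ be the D-vine with order $5,2,1,3,4,6$, whose constraint sets are the intervals of this order.

Only $24|13$ and $26|134$ are inactive, so thirteen pair copulas remain. They do not form an m-vine, because $24|13$ is a child of the active node $45|123$. Restoring all missing descendants would give the complete vine.

A better procedure lets each vertex spread through the clique tree for as long as it belongs to $\langle Q\rangle$, where $Q$ is the separator or clique being entered. Here vertex $1$ crosses the separator $\{3,5\}$ into the clique $\{3,4,5\}$, since $\langle\{3,5\}\rangle=\{1,2,3,5\}$. No other vertex moves. We obtain the strongly chordal graph $G+14$, whose ten edges are all active in $V$. This procedure works for every chordal graph.

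**Theorem 3.1.** *Let $G$ be chordal and let $V$ be any regular vine on its vertices. There is an m-vine covering $G$ each of whose nodes $ab|D'$ satisfies*
$$ab\text{ is an edge of }G_V,\qquad D'\subseteq D_{ab}.$$
*In particular, $s(G)=v(G)$ for every chordal graph $G$.*

**Proof.** Take a clique tree of $G$, allowing empty separators if $G$ is disconnected. Subdivide each edge by a node carrying its separator, and call the resulting tree $\mathcal T$. Each node $t$ carries a clique $Q_t$, and adjacent nodes carry nested cliques.

For $g\in\mathcal V$, consider the subforest induced by $\{t:g\in\langle Q_t\rangle\}$. Let $\mathcal T_g$ be its component containing the subtree $\{t:g\in Q_t\}$. Define
$$B_t=\{g:t\in\mathcal T_g\}\supseteq Q_t .$$

*Step 1: every pair in $B_t$ is active.* Let $g\in B_t$, and let $U\in\mathcal U(V)$ with $g\notin U$. There is a path $t_0,\dots,t_j=t$ in $\mathcal T_g$ with $g\in Q_{t_0}$. Since $g\in\langle Q_{t_i}\rangle$, no $Q_{t_i}$ is contained in $U$. The sets $Q_{t_i}\setminus U$ are therefore nonempty cliques, and consecutive ones are nested. So $g$ is connected to the clique $Q_t\setminus U$ in $G-U$.

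For distinct $a,b\in B_t$, apply this to both vertices with $U=D_{ab}$. This set belongs to $\mathcal U(V)$, being the intersection of the two children of $U_{ab}$. It follows that $ab$ is active.

*Step 2: intersections.* Let $[t,t']$ be the path between two nodes of $\mathcal T$. The definition of $\mathcal T_g$ as a component gives
$$B_t\cap B_{t'}=B_t\cap\bigcap_{r\in[t,t']}\langle Q_r\rangle. \tag{1}$$
Put
$$\mathcal F=\{U\cap B_t:\ U\in\mathcal U(V),\ t\in\mathcal T\}.$$
By (1) and Lemma 2.3(1), every $B_t\cap B_{t'}$ belongs to $\mathcal F$. For the same reason, for every $F\in\mathcal F$ and every $t$ there is $U\in\mathcal U(V)$ with $F\cap B_t=U\cap B_t$.

*Step 3: $\mathcal F$ is totally balanced.* Suppose not, and take a shortest special cycle, with elements $g_1,\dots,g_k$ and sets $F_1,\dots,F_k$.

If the subtrees $\mathcal T_{g_i}$ intersect pairwise, the Helly property of subtrees gives a node $t$ with all $g_i\in B_t$. Writing $F_i\cap B_t=U_i\cap B_t$ produces a special cycle in $\mathcal U(V)$, which is impossible.

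We may thus assume that $\mathcal T_{g_1}$ and $\mathcal T_{g_j}$ are disjoint. Choose an edge $tt'$ of $\mathcal T$ that separates them, and let $A=B_t\cap B_{t'}\in\mathcal F$. Then $g_1,g_j\notin A$. The subtree of any vertex outside $A$ lies entirely on one side of $tt'$.

Consecutive elements of the cycle lie in a common set $B_r$, so their subtrees cannot lie on opposite sides. Hence both arcs of the cycle from $g_1$ to $g_j$ have an interior element in $A$. Walk from $g_1$ in each direction up to the first element of $A$. The resulting segment, closed by the set $A$, is a special cycle that omits $g_j$. This contradicts minimality.

*Step 4: the m-vine.* By Lemma 2.3(3), there is a regular vine $V'$ with $\mathcal F\subseteq\mathcal U(V')$. Retain the nodes of $V'$ whose constraint set lies in some $B_t$. They form an m-vine.

If $a,b\in B_t$, then (V2), applied in $V'$, shows that the node of $V'$ for this pair has constraint set inside $U_{ab}\cap B_t$. So it is retained, and its conditioning set lies in $D_{ab}$. The graph of the m-vine is therefore the union of the complete graphs on the sets $B_t$. It contains $G$, and by Step 1 it is contained in $G_V$. Proposition 2.5(3) completes the proof. □

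Thus, for chordal graphs, m-vines are also optimal for every cost that is a sum over retained nodes of nonnegative terms increasing with the conditioning set.

### 3.2. The number of extra pair copulas

For a general graph, we first find a chordal completion inside the active graph.

**Lemma 3.2.** *For every $G$ and $V$, the graph $G_V$ contains a chordal completion of $G$. Hence $c(G)\le v(G)\le s(G)$.*

**Proof.** Take a sampling order $a_1,\dots,a_n$. For $i<j$, join $a_i$ and $a_j$ if $G$ has a path between them whose interior vertices all have index greater than $j$. This is the graph produced by eliminating $a_n,\dots,a_1$ in turn, and it is a chordal completion (Rose et al., 1976). By (V2), $D_{a_ia_j}\subseteq\{a_1,\dots,a_j\}$, so each such path avoids $D_{a_ia_j}$. □

For instance, a cycle on $n$ vertices has $c(G)=2n-3$. This value is attained by joining one vertex to all others, which gives an interval graph. So $v(G)=s(G)=2n-3$. The cost of a single long cycle, noted by Zhu and Kurowicka (2022), cannot be reduced by any pattern of removed nodes.

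The next theorem shows that m-saturation never has to involve new variables in extra edges.

**Theorem 3.3.** *Let $G$ be any graph, let $V$ be a regular vine, and let $Y$ be the set of endpoints of the extra edges of $G_V$. Then $G$ has a strongly chordal completion in which every added edge has both endpoints in $Y$. Consequently, with $f=v(G)-e(G)$,*
$$s(G)-e(G)\le\binom{2f}{2}\le 2f^2 .$$

**Proof.** By Lemma 3.2, we can choose an inclusion-minimal chordal graph $H$ with $G\subseteq H\subseteq G_V$. Let $a\notin Y$ and $g\notin N_G[a]$. We show that $D=D_{ag}$ separates $a$ from $g$ in $H$. The first assertion then follows from Theorem 3.1, applied to $H$ and $V$.

Since $a\notin Y$, we have $N_H(a)=N_G(a)$, and $D$ separates $a$ from $g$ in $G$. Let $K$ be the component of $a$ in $G-D$, and let $z\in N_G(K)\subseteq D$. The set $D\cup\{a\}$ is a constraint set, so $D_{az}\subseteq D\setminus\{z\}$. A path from $a$ through $K$ to $z$ shows that $az$ is active. As $a\notin Y$, we obtain
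$$N_G(K)\subseteq N_G(a).$$

Let $L$ be the component of $g$ in $G-N_G[a]$, and put $S=N_G(L)\subseteq N_G(a)$. The set $L$ is connected, avoids $N_G(K)$, and contains $g\notin K$. It is therefore disjoint from $K$ and has no neighbor in $K$. Hence $S\subseteq N_G(a)\setminus K\subseteq D$.

The set $S$ is a clique of $H$. Otherwise take nonadjacent $x,y\in S$ and a shortest path between them in $H$ with interior in $L$. Together with $a$, which has no neighbor in $L$, this path forms an induced cycle of length at least four.

Now delete from $H$ all edges between $L$ and $\mathcal V\setminus(L\cup S)$. The result contains $G$. It is chordal, because it consists of two chordal graphs glued along a clique. By minimality, no edge was deleted. Thus $S$, and therefore $D$, separates $a$ from $g$ in $H$.

For the second assertion, choose $V$ attaining $v(G)$, so that $|Y|\le2f$. □

### 3.3. The total number of pair copulas

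The first bound below uses nested dissection (George, 1973) with clique separators (Gilbert et al., 1984). The second is an edge-counting analogue of Courcelle's (2012) bound on special treewidth for graphs of bounded degree.

**Theorem 3.4.** *If $G$ has $n$ vertices and maximum degree $\Delta$, then*
$$s(G)\le 7n\sqrt{v(G)}\qquad\text{and}\qquad s(G)\le(\Delta+1)(\Delta+2)\,v(G).$$

**Proof.** By Lemma 3.2, $G$ has a chordal completion $H$ with $e(H)\le v(G)$.

*First bound.* We show by induction on $m$ that a chordal graph with $n$ vertices and $m$ edges has a strongly chordal completion with at most $7n\sqrt m$ edges. The case $m=0$ is trivial.

For $m\ge1$, assign each edge to a maximal clique containing it. Choose a clique $Q$ such that every branch of the clique tree at $Q$ receives at most $m/2$ edges. After deleting the vertices of $Q$, each component of the graph has at most $m/2$ edges. Also $|Q|\le2\sqrt m$.

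Complete the components inductively, and join each vertex of $Q$ to all other vertices. Suns and cycles of length at least four are connected and have no universal vertex, so the result is strongly chordal. It has at most
$$2n\sqrt m+7n\sqrt{m/2}\le7n\sqrt m$$
edges.

*Second bound.* Take the elimination forest of a perfect elimination order of $H$ (Liu, 1990). Every edge of $H$ joins a vertex $y$ to an ancestor $z$, and $z$ is then adjacent to every other vertex on the forest path from $y$ to $z$.

Let $\pi(y)$ be the highest ancestor of $y$ that is adjacent to it in $G$, or $y$ itself if there is none. Let $P_y$ be the path from $y$ to $\pi(y)$. The intersection graph of these paths contains $G$ and is strongly chordal by Theorem 2.1.

Suppose that $P_y$ meets $P_{y'}$, with $\pi(y)$ no higher than $\pi(y')$. Then $\pi(y)\in P_{y'}$, so $\pi(y)$ and $\pi(y')$ are equal or adjacent in $H$. Since $\pi^{-1}(x)\subseteq N_G[x]$, the number of intersecting pairs is at most
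$$\sum_x\binom{\deg_G(x)+1}{2}+(\Delta+1)^2e(H)\le(\Delta+1)(\Delta+2)\,e(H).\qquad\square$$

## 4. Incomplete vines that are sparser than every m-vine

Our constructions have a **core** $C$ and pairwise nonadjacent **outer vertices**, each attached to a clique of the core. An outer vertex can be viewed as a noisy measurement of its neighbors.

In an m-vine, an outer vertex must be paired with every other element of the least constraint set containing it and its neighbors. In a general incomplete vine, it can instead be conditioned first on a small separator. Most of its later nodes then become inactive.

**Lemma 4.1.** *Let $V_C$ be a regular vine on the core, and choose $S_p\in\mathcal U(V_C)$ for each outer vertex $p$. Then $V_C$ extends to a regular vine $V$ on all vertices with the following properties. No pair of outer vertices is active. If $p$ is outer, $g\in C$ and $pg$ is active, then $g\in S_p$ or $g$ lies in the component of $p$ in $G-S_p$.*

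**Proof.** Add the outer vertices one at a time using (V3). For $p$, use a sampling order of $V_C$ that starts with $S_p$, followed by the earlier outer vertices in their order of addition. Then $D_{pp'}\supseteq C$ for distinct outer vertices, and $D_{pg}\supseteq S_p$ for $g\in C\setminus S_p$. □

### 4.1. Quadratically many extra pair copulas

**Theorem 4.2.** *For every integer $w\ge1$, there is a graph $G$ with*
$$v(G)-e(G)\le5w+3\qquad\text{and}\qquad s(G)-e(G)\ge w^2 .$$

**Proof.** The core consists of a path $u,y,y',z$ and a clique $W$ of size $w$, all of whose vertices are joined to $u$ and $z$. Attach $w$ outer vertices to each of
$$\{u,y\},\qquad\{y,y'\},\qquad\{y',z\}.$$
Attach $w^2$ outer vertices to each of $W\cup\{u\}$ and $W\cup\{z\}$.

*Upper bound.* On the core, take the D-vine with order $y',u,W,z,y$, listing $W$ consecutively. Apply Lemma 4.1 with the following intervals of this order.

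| Neighborhood of $p$ | $S_p$ | Possible extra partner of $p$ |
|---|---|---|
| $\{u,y\}$ | $\{u,y'\}$ | $y'$ |
| $\{y,y'\}$ | $\{u,y'\}$ | $u$ |
| $\{y',z\}$ | $\{y,z\}$ | $y$ |
| $W\cup\{u\}$ | $W\cup\{u\}$ | none |
| $W\cup\{z\}$ | $W\cup\{z\}$ | none |

The outer vertices contribute at most $3w$ extra edges. The core has $2w+3$ nonadjacent pairs.

*Lower bound.* Suppose that a strongly chordal completion $H$ adds fewer than $w^2$ edges. From each of the five groups of outer vertices, choose one with the fewest $H$-neighbors in $C$. The sets of these neighbors are
$$F_1\supseteq\{u,y\},\quad F_2\supseteq\{y,y'\},\quad F_3\supseteq\{y',z\},\quad W\cup\{u\},\quad W\cup\{z\}.$$
The last two are unchanged because their groups have $w^2$ members. By Theorem 2.1, the five sets form a totally balanced family.

Take a shortest sequence $u=g_1,\dots,g_j=z$ in $\{u,y,y',z\}$ such that consecutive terms lie in a common $F_i$. By minimality, each set used contains only its two consecutive terms. If some $x\in W$ were outside $F_1\cup F_2\cup F_3$, then $x,g_1,\dots,g_j$ would form a special cycle, closed by $W\cup\{z\}$ and $W\cup\{u\}$.

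Hence $\sum_{i=1}^3(|F_i|-2)\ge w$. Each of the first three groups has $w$ members, so at least $w^2$ edges were added, a contradiction. □

For $w=6$, this graph has 100 vertices. It has a covering vine with at most 33 extra pair copulas, whereas every covering m-vine has at least 36.

### 4.2. Tightness for the total number

Let $\Gamma$ be a graph with $k$ vertices and $m$ edges, and let $\mu\ge1$. Form a core by replacing every edge $ij$ of $\Gamma$ with a path $i,y,y',j$ through two new vertices. Attach $\mu$ outer vertices to each of the $3m$ core edges. Call the resulting graph $G(\Gamma,\mu)$.

Let $b_\ell(\Gamma)$ be the least number of edges whose deletion from $\Gamma$ leaves treewidth less than $\ell$.

**Lemma 4.3.** *For $G=G(\Gamma,\mu)$,*
$$v(G)\le\binom{k+2m}{2}+9m\mu,\qquad s(G)\ge\mu\sum_{\ell\ge1}b_\ell(\Gamma).$$

**Proof.** *Upper bound.* On a path $i,y,y',j$, the core neighborhoods of $y$ and $y'$ are $\{i,y'\}$ and $\{y,j\}$. Taken over all paths, these pairs form disjoint stars centered at the vertices of $\Gamma$. By Lemma 2.3(3), they are constraint sets of a regular vine on the core.

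Every outer vertex $p$ is adjacent to a subdivision vertex $x$. Take $S_p=N_G(x)\cap C$. The only core vertex in the component of $p$ in $G-S_p$ is $x$. By Lemma 4.1, each of the $3m\mu$ outer vertices lies in at most three active pairs. The core contributes at most $\binom{k+2m}{2}$.

*Lower bound.* Let $H$ be a strongly chordal completion. For each core edge $\epsilon$, choose an outer vertex attached to it with the fewest $H$-neighbors in $C$. Let $F_\epsilon\supseteq\epsilon$ be the set of these neighbors. Then
$$e(H)\ge\mu\sum_\epsilon|F_\epsilon|\ge\mu\sum_{\ell\ge1}\#\{\epsilon:|F_\epsilon|>\ell\}. \tag{2}$$

By Theorem 2.1 and Lemma 2.3(3), the sets $F_\epsilon$ are constraint sets of a regular vine on $C$. Its nodes with at most $\ell$ elements form an m-vine. By Theorem 2.2, the graph of this m-vine is chordal with clique number at most $\ell$. So the core edges with $|F_\epsilon|\le\ell$ form a graph of treewidth less than $\ell$.

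Delete from $\Gamma$ every edge whose path contains some $\epsilon$ with $|F_\epsilon|>\ell$. What remains is a minor of that graph. Thus the $\ell$th term of the last sum in (2) is at least $b_\ell(\Gamma)$. □

**Theorem 4.4.** *There are constants $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$ and $4n\le N\le n^2$, some graph $G$ on $n$ vertices satisfies*
$$v(G)\le N\qquad\text{and}\qquad s(G)\ge\gamma\,n\sqrt N .$$
*The largest value of $s(G)/v(G)$ over graphs with $n$ vertices and at least one edge is $\Theta(\sqrt n)$.*

**Proof.** There is a constant $h\in(0,1]$ with the following property (Bollobás, 1988). For every sufficiently large even $k$, some 3-regular graph $\Gamma$ on $k$ vertices has at least $h|A|$ edges leaving every vertex set $A$ with $|A|\le k/2$.

Let $1\le\ell\le hk/24$, and delete edges from $\Gamma$ so that the treewidth is less than $\ell$. The remaining graph has a set $Z$ of at most $\ell$ vertices whose deletion leaves components of size at most $k/2$. Some union $A$ of these components satisfies $k/4\le|A|\le k/2$. Indeed, take a component of that size if there is one, and otherwise accumulate smaller components.

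At least $hk/4$ edges of $\Gamma$ leave $A$. At most $3\ell\le hk/8$ of them end in $Z$, and all the others were deleted. Hence $b_\ell(\Gamma)\ge hk/8$. For large $k$, Lemma 4.3 gives
$$v(G(\Gamma,\mu))\le8k^2+\tfrac{27}{2}k\mu,\qquad s(G(\Gamma,\mu))\ge\frac{h^2}{384}\,k^2\mu. \tag{3}$$

Let $k$ be the largest even integer not exceeding $\sqrt N/10$, and put
$$\mu=\left\lfloor\frac{2(n-4k)}{9k}\right\rfloor .$$
Since $k\le n/10$, we have $\mu\ge1$ and $\mu\ge n/(15k)$. The graph $G(\Gamma,\mu)$ has $4k+9k\mu/2\le n$ vertices. Add isolated vertices to reach $n$, which affects neither bound in (3). Then $v(G)\le0.08N+3n\le N$, while $s(G)$ is at least a constant multiple of $nk$, and hence of $n\sqrt N$.

Taking $N=4n$ gives the lower bound on the ratio. For the upper bound, let $G'$ be the subgraph on the $n'$ non-isolated vertices of $G$. The proof of Theorem 3.4 gives $s(G)\le7n'\sqrt{c(G')}\le7n'\sqrt{v(G)}$. Since $v(G)\ge n'/2$, the ratio is at most $7\sqrt{2n}$. □

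Taking $\mu=k$ in (3) gives maximum degree $\Delta=3k+3$ and a ratio $s(G)/v(G)=\Omega(\Delta)$. Some dependence on the degree is therefore necessary in Theorem 3.4. The loss is also unbounded for planar graphs.

**Corollary 4.5.** *For infinitely many $n$, there is a planar graph $G$ on $n$ vertices with $v(G)=O(n)$ and $s(G)=\Omega(n\log n)$.*

**Proof.** Let $\Gamma$ be the $q\times q$ grid and let $\mu=q^2$. Then $G=G(\Gamma,\mu)$ is planar, $n=\Theta(q^4)$, and $v(G)=O(n)$ by Lemma 4.3.

For $2\le\ell\le q/2$, the grid contains $\lfloor q/(2\ell)\rfloor^2$ disjoint blocks of side $2\ell$. If at most $\ell$ edges are deleted from a block, at least $\ell$ of its rows and $\ell$ of its columns remain intact. These contain an $\ell\times\ell$ grid minor. Thus
$$b_\ell(\Gamma)\ge\ell\left\lfloor\frac q{2\ell}\right\rfloor^2\ge\frac{q^2}{16\ell}.$$
Summing over $\ell$ gives $s(G)=\Omega(q^4\log q)$. □

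## 5. Conclusion

For a chordal graph, the search for a sparsest covering vine can be restricted to m-vines without loss. It is then exactly the problem of finding a smallest strongly chordal completion. For graphs with chordless cycles, the restriction can increase the number of extra pair copulas quadratically, and their total number by a factor of order $\sqrt n$. These are the worst possible orders.

Several matters remain open:

- For maximum degree $\Delta$, the worst ratio $s(G)/v(G)$ is $\Omega(\Delta)$ and $O(\Delta^2)$. We have not determined its order.
- The graphs of Section 4 are worst-case constructions. We have not measured the loss on graphs estimated from data.
- We have no general algorithm that finds the savings of Section 4 in a given graph.

## References

Anstee, R.P., 1983. Hypergraphs with no special cycles. Combinatorica 3, 141–146.

Bedford, T., Cooke, R.M., 2002. Vines – a new graphical model for dependent random variables. Ann. Stat. 30, 1031–1068.

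Bollobás, B., 1988. The isoperimetric number of random regular graphs. Eur. J. Comb. 9, 241–244.

Cooke, R.M., Kurowicka, D., Wilson, K., 2015. Sampling, conditionalizing, counting, merging, searching regular vines. J. Multivar. Anal. 138, 4–18.

Courcelle, B., 2012. On the model-checking of monadic second-order formulas with edge set quantifications. Discrete Appl. Math. 160, 866–887.

Diestel, R., 2017. Graph Theory, 5th ed. Springer.

Farber, M., 1983. Characterizations of strongly chordal graphs. Discrete Math. 43, 173–189.

George, A., 1973. Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. 10, 345–363.

Gilbert, J.R., Rose, D.J., Edenbrandt, A., 1984. A separator theorem for chordal graphs. SIAM J. Algebraic Discrete Methods 5, 306–313.

Hobæk Haff, I., Aas, K., Frigessi, A., Lacal, V., 2016. Structure learning in Bayesian networks using regular vines. Comput. Stat. Data Anal. 101, 186–208.

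Kovács, E., Szántai, T., 2017. On the connection between cherry-tree copulas and truncated R-vine copulas. Kybernetika 53, 437–460.

Kurowicka, D., Cooke, R.M., 2006. Completion problem with partial correlation vines. Linear Algebra Appl. 418, 188–200.

Lauritzen, S.L., 1996. Graphical Models. Clarendon Press.

Lehel, J., 1985. A characterization of totally balanced hypergraphs. Discrete Math. 57, 59–65.

Liu, J.W.H., 1990. The role of elimination trees in sparse factorization. SIAM J. Matrix Anal. Appl. 11, 134–172.

Müller, D., Czado, C., 2019. Dependence modelling in ultra high dimensions with vine copulas and the graphical lasso. Comput. Stat. Data Anal. 137, 211–232.

Robertson, N., Seymour, P.D., 1986. Graph minors. II. Algorithmic aspects of tree-width. J. Algorithms 7, 309–322.

Rose, D.J., Tarjan, R.E., Lueker, G.S., 1976. Algorithmic aspects of vertex elimination on graphs. SIAM J. Comput. 5, 266–283.

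Tran, H.M., Tran, T.N., Tsujie, S., 2024. Vines and MAT-labeled graphs. Forum Math. Sigma 12. arXiv:2311.17793.

Tran, H.M., Tran, T.N., Tsujie, S., 2026. An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629.

Tran, T.N., Tsujie, S., 2023. MAT-free graphic arrangements and a characterization of strongly chordal graphs by edge-labeling. Algebr. Comb. 6, 1447–1467.

Zhu, K., Kurowicka, D., 2022. Regular vines with strongly chordal pattern of (conditional) independence. Comput. Stat. Data Anal. 172, 107461.
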